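# BCE vs. CE on Unseen Data: Sharp Bounds on Feature Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy (CE) and binary cross-entropy (BCE) both lead to neural collapse on the training set, yet BCE usually gives more compact features on the test set. Collapse cannot explain this difference. We ask whether it survives with unlimited data, when both losses are Bayes optimal. We prove that it does. For every posterior, the centered decision scores of BCE are at least as close in angle to the predicted class as those of CE. For every class-symmetric distribution, as weight decay vanishes, BCE multiplies the between-class to within-class variance ratio of the normalized features by a factor between 1 and 4, measured in the span of the class means. Both constants are sharp. Without any symmetry, the two centered score vectors are related by a universal map. We compute its distortion exactly, and it stays below $(3+\sqrt5)/2$ for any number of classes. BCE also learns one feature coordinate that CE lacks, a threshold that varies with the sample. This coordinate guarantees high uniform accuracy, but it can reduce compactness.

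## 1. Introduction

In a task with $K\ge3$ classes, a model maps a sample $X$ to a feature $h(X)\in\mathbb R^d$. A linear classifier then produces the decision scores $z=Wh(X)-b$. For a sample of class $k$, the two losses are
$$
\mathcal L_{\rm ce}(z,k)=\log\sum_j e^{z_j}-z_k,\qquad \mathcal L_{\rm bce}(z,k)=\sum_j\log(1+e^{z_j})-z_k .
$$

Li, Xiao and Shen (2025) compared these losses in feature learning. Their theory concerns the training set, where both losses lead to neural collapse (NC) and so tie at perfect compactness. Their main practical finding concerns the test set, where BCE has the higher compactness $\mathcal E_{\rm com}$ in 23 of 24 comparisons. They attribute this to the way the biases of BCE constrain the scores during training.

If the advantage came only from optimization, it would vanish for ideally trained models. We therefore ask two questions. **Q1.** With unlimited data and exact minimization, does BCE still learn more compact features than CE? **Q2.** How far apart can the two representations be? Our contributions are as follows.

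1. We prove an angular comparison that holds for every sample of every distribution. Its ordering persists at every strength of feature decay, for a common frozen classifier and a free threshold.
2. For class-symmetric data and a learned classifier, we show that the gain of BCE in the span of the class means lies between the sharp constants 1 and 4.
3. We find the optimal bi-Lipschitz constants between the centered scores of the two losses. They show that the unnormalized metric $\mathcal{NC}_1$ can favor either loss, by a factor below $3+\sqrt5$.
4. We identify the extra coordinate of BCE and its effects. For Gaussian mixtures with many classes, we compute the gain for the whole feature vector.

## 2. Related works

### 2.1. CE vs. BCE

The scores that minimize the expected CE and BCE are classical (Zhang, 2004). Kornblith et al. (2021) measured a cosine-based class separation on the ImageNet training set, and obtained 0.349 for CE and 0.427 for BCE. Li et al. (2024) introduced uniform accuracy and observed that BCE improves it. Li et al. (2026) studied the minima and convergence of both losses with normalized features, where the two optimal feature geometries again coincide. We know of no earlier theorem that orders the compactness of the two losses on unseen data, or bounds the gap between them.

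### 2.2. Neural collapse

NC was discovered by Papyan et al. (2020). With unconstrained features, it describes the minimizers of CE and of many other losses (Zhu et al., 2021; Zhou et al., 2022). It generally fails on test data (Hui et al., 2022). Our model is the unconstrained features model with the posterior as a soft label. Soft-label models have been studied for CE in mixup (Fisher et al., 2024) and next-token prediction (Zhao et al., 2024).

We borrow two tools. One is the reduction of weight decay to a nuclear norm (Srebro et al., 2005). The other is the sign-change argument that van Zwet (1964) used to show that convex transformations increase skewness.

## 3. Main results

Section 3.2 answers **Q1** and Section 3.3 answers **Q2**. Section 3.4 studies the extra coordinate of BCE. All proofs are in the supplementary material.

### 3.1. Preliminary

Let $(X,Y)$ be a random sample and its label, with posterior $p_k=\Pr(Y=k\mid X)$. We assume that $p$ has positive entries, that $\mathbb E\|\log p\|^2<\infty$, and that $p$ is not almost surely uniform. The distribution is *class-symmetric* if the law of $p$ is invariant under permutations of its coordinates. We write
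$$
P=I-\tfrac1K\mathbf 1\mathbf 1^T,\qquad v_k=Pe_k,\qquad \kappa=\|v_k\|^{-2}=\tfrac K{K-1},\qquad \bar z=\tfrac1K\mathbf 1^Tz .
$$
The vectors $v_k$ form a simplex equiangular tight frame (ETF). A hat denotes normalization, $\hat x=x/\|x\|$, with $\hat0=0$.

For $\mu\in\{{\rm ce},{\rm bce}\}$, $d\ge K$ and $\lambda>0$, we minimize
$$
f_\mu(W,h,b)=\mathbb E\,\mathcal L_\mu(Wh(X)-b,Y)+\frac\lambda2\big(\|W\|_F^2+\mathbb E\|h(X)\|^2\big)\tag{1}
$$
over $W$, $b$ and all square-integrable $h$. This is the population form of the objective of Li et al. (2025) with an unpenalized bias. Unequal decays on $W$ and $h$ reduce to (1) by rescaling. For CE we fix the irrelevant common shift by $\mathbf 1^Tb=0$.

**Theorem 3.1.** *Minimizers of (1) exist, and they share one score function $z$. Let $C=\operatorname{Cov}(z)$. Up to a linear isometry, their features are $h=C^{-1/4}(z-\mathbb Ez)$, with the inverse taken on the range of $C$. As $\lambda\to0$, the scores converge in $L^2$ to*
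$$
z_{\rm ce}=P\log p,\qquad z_{\rm bce}=\log\frac p{1-p}.\tag{2}
$$
*For a class-symmetric distribution, $C=\alpha P+\beta(I-P)$ and, up to isometry,*
$$
h=\Big(\alpha^{-1/4}Pz,\ \ \beta^{-1/4}\sqrt K\,(\bar z-\mathbb E\bar z)\Big),\tag{3}
$$
*where a component with zero variance is read as $0$. For CE, $\beta=0$.*

We call (2) the *Bayes scores* and the corresponding features the *Bayes features*. The first component of (3) is the *class component*. It is the projection of $h$ onto the span of the class means. The second is the *threshold coordinate*, which shifts all scores of a sample together.

**The metrics.** We use the population forms of the metrics of Li et al. (2025). The features have mean zero. With $g_k=\mathbb E[\hat h\mid Y=k]$, compactness and distinctiveness are
$$
\mathcal E_{\rm com}=\frac12\Big(1+\frac1K\sum_k\|g_k\|^2\Big),\qquad
\mathcal E_{\rm dis}=\frac12\Big(1-\frac1{K(K-1)}\sum_{j\ne k}\langle g_j,g_k\rangle\Big).
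$$
We express compactness on the increasing scale
$$
\Omega=\frac{2\mathcal E_{\rm com}-1}{2-2\mathcal E_{\rm com}} .
$$
For class components, $\Omega$ is the between-class variance of the normalized features divided by their within-class variance.

We also use $\mathcal{NC}_1=\frac1K\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)$, where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariances of $h$. The uniform accuracy is $\mathcal A_{\rm Uni}=\sup_t\Pr(z_Y>t\ge\max_{j\ne Y}z_j)$.

### 3.2. Compactness with CE and BCE losses

Denote the centered Bayes scores of CE and BCE by
$$
u=P\log p,\qquad s=P\log\frac p{1-p}.
$$
Fix a most probable class $k$. For a nonzero centered score vector $x$, let
$$
\theta(x)=\angle(x,v_k),\qquad c(x)=\sum_jp_j\cos\angle(x,v_j)=\sqrt\kappa\,\langle\hat x,p\rangle .
$$
Thus $\theta$ is the angle to the predicted class, and $c$ is the expected cosine to the true class. Suppose that the biases are equal and the centered classifier vectors form a simplex ETF. Then these are also the angles between those vectors and the projection of the feature onto their span.

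**Theorem 3.2.** *For every positive, nonuniform probability vector $p$,*
$$
\tfrac12\tan\theta(u)\le\tan\theta(s)\le\tan\theta(u),\qquad 0<c(u)\le c(s)\le\frac{2c(u)}{\sqrt{1+3c(u)^2}} .
$$
*Moreover, $c(u)<c(s)$ if and only if $p$ has at least three distinct entries.*

This statement needs no symmetry. With symmetry, it gives our main result on learned features.

**Theorem 3.3.** *For every class-symmetric distribution, the class components of the Bayes features satisfy*
$$
\Omega_{\rm ce}\le\Omega_{\rm bce}\le4\,\Omega_{\rm ce}.\tag{4}
$$
*Neither constant can be improved for any $K\ge3$. The first inequality is strict if and only if, with positive probability, $p$ has at least three distinct entries. In that case, for all sufficiently small $\lambda$, the class components of the minimizers of (1) have strictly larger $\mathcal E_{\rm com}$ and $\mathcal E_{\rm dis}$ under BCE.*

**The decision scores.** The mechanism is the identity $s=u-P\log(1-p)$. On a confident sample, the second term roughly doubles the lead of the top score and hardly changes the differences among the other scores. It can therefore halve the tangent of the angle, which accounts for the factor 4.

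Bayes scores involve logarithms of very small probabilities, which a regularized model does not reproduce. The ordering does not depend on them. Freeze a common classifier of the form above, decay the class component, and leave the threshold coordinate free. The scores of a sample then minimize, for some $\varepsilon>0$,
$$
\sum_kp_k\mathcal L_\mu(z,k)+\frac\varepsilon2\|Pz\|^2.\tag{5}
$$

**Theorem 3.4.** *Let $\varepsilon>0$, and let $p$ be any nonuniform probability vector, with zero entries allowed. Let $u_\varepsilon$ and $s_\varepsilon$ be the centered minimizers of (5) for CE and BCE. Then $\theta(s_\varepsilon)\le\theta(u_\varepsilon)$ and $c(s_\varepsilon)\ge c(u_\varepsilon)$. The second inequality is strict if and only if $p$ has at least three distinct entries.*

### 3.3. The distortion between CE and BCE

Since $p=\operatorname{softmax}(u)$, we have $s=T(u)$ for a map $T:\mathbf 1^\perp\to\mathbf 1^\perp$ that depends only on $K$. Put
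$$
\Lambda_K=3-\frac1K+\sqrt{\Big(3-\frac1K\Big)^2-4}.
$$
These numbers increase from $\Lambda_3\approx4.43$ to the limit $3+\sqrt5$.

**Theorem 3.5.** *The map $T$ is a diffeomorphism, and for all $u,u'\in\mathbf 1^\perp$,*
$$
\frac4{\Lambda_K}\|u-u'\|^2\le\|T(u)-T(u')\|^2\le\Lambda_K\|u-u'\|^2 .
$$
*Both constants are optimal. The distortion of $T$ is therefore exactly $\Lambda_K/2<(3+\sqrt5)/2$.*

On any distribution, changing the loss thus changes each distance between centered Bayes scores by a bounded factor.

**Corollary 3.6.** *For every class-symmetric distribution, the whole Bayes features satisfy*
$$
\frac1{\Lambda_K}\le\frac{\mathcal{NC}_1^{\rm bce}}{\mathcal{NC}_1^{\rm ce}}\le\Lambda_K .
$$
*For every $K\ge3$, the infimum of this ratio is $1/\Lambda_K$ and its supremum is at least $4$.*

The normalization in $\mathcal E_{\rm com}$ is therefore essential to Theorem 3.3. BCE tightens the directions of the class components, but it can spread their lengths.

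### 3.4. The threshold coordinate

Both Bayes scores attain the Bayes accuracy $\mathcal A=\mathbb E\max_kp_k$. The threshold coordinate lets BCE retain much of it with a single cutoff. It also varies within each class, so the projection in Theorem 3.3 cannot be dropped in general.

**Proposition 3.7.** *The following hold for the Bayes scores and features, for every $K\ge3$.*

1. *On every distribution, $1-\mathcal A_{\rm Uni}^{\rm bce}\le2(1-\mathcal A)$.*
2. *Along some sequence of class-symmetric distributions, $\mathcal A\to1$ and $\mathcal A^{\rm ce}_{\rm Uni}\to0$.*
3. *Along some sequence of class-symmetric distributions, the whole features have $\mathcal E_{\rm com}^{\rm ce}\to1$, while $\mathcal E_{\rm com}^{\rm bce}$ has a limit below $1$.*

For the standard Gaussian model with many classes, this cost is negligible.

**Theorem 3.8.** *Let $Y$ be uniform and $X\mid Y=k\sim\mathcal N(\sqrt\gamma\,e_k,I_K)$. Let $K\to\infty$, with $\gamma=O(K)$ and $2\log K/\gamma\to\tau\in[0,1)$. Then the whole Bayes features satisfy*
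$$
\Omega_{\rm ce}\sim\frac\gamma K,\qquad \Omega_{\rm bce}\sim(2-\sqrt\tau)^2\,\frac\gamma K .
$$

Every gain in $(1,4]$ occurs in this family, and easier tasks give larger gains.

## 4. Experiments

We trained no new models. The table gives $\Omega_{\rm bce}/\Omega_{\rm ce}$, computed from the test-set compactness in Table 2 of Li et al. (2025). DA1 is cropping and flipping, and DA2 is Mixup and CutMix.

| Data | Model | SGD, DA1 | SGD, DA1+DA2 | AdamW, DA1 | AdamW, DA1+DA2 |
|---|---|---|---|---|---|
| CIFAR10 | ResNet18 | 1.78 | 1.30 | 1.97 | 1.39 |
| CIFAR10 | ResNet50 | 1.95 | 1.14 | 1.47 | 0.52 |
| CIFAR10 | DenseNet121 | 1.67 | 1.41 | 2.00 | 1.16 |
| CIFAR100 | ResNet18 | 1.08 | 1.14 | 1.33 | 1.25 |
| CIFAR100 | ResNet50 | 1.23 | 1.27 | 1.67 | 1.38 |
| CIFAR100 | DenseNet121 | 1.18 | 1.07 | 1.72 | 1.24 |

All ratios but one lie in $[1,4]$. In their Tables 1 and 3, the ratio $(1-\mathcal A_{\rm Uni})/(1-\mathcal A)$ is below 1.5 for every BCE model. It exceeds 2.6 for all three CE models on ImageNet. These measurements use unprojected features of finite networks, so they lie outside our hypotheses and serve only as a comparison.

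## 5. Discussion

**The classifier bias.** A fixed threshold alone does not give Theorem 3.2. Take $K=3$ and $p=(0.6,0.3,0.1)$, so that $c(u)\approx0.423$ and $c(s)\approx0.432$. Now restrict BCE to an exact simplex ETF classifier with common bias $b$, which forces $\bar z=-b$. The optimal scores satisfy $\sigma(z_k)=p_k-t$ for a multiplier $t$, where $\sigma$ is the sigmoid. As $b\to\infty$, we have $t\uparrow0.1$, so the direction of $Pz$ tends to $-\hat v_3$ and $c\to0.35$. Without its threshold coordinate, BCE can be worse than CE.

**Other losses.** With label smoothing $\delta\in(0,1)$, the Bayes score is $\log((1-\delta)p+\delta/K)$. It is strictly concave in $p$ and strictly convex in $\log p$, so Lemma B.1 shows that its value of $c$ is also at least that of CE. Squared error has Bayes score $p$, which maximizes $c$ by Cauchy–Schwarz. These orderings agree with the measurements of Kornblith et al. (2021).

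**Limitations.** We do not treat finite samples or $d<K$. How small $\lambda$ must be in Theorem 3.3 depends on the distribution. The best upper constant in Corollary 3.6 lies in $[4,\Lambda_K]$, and we have not determined it.

## 6. Conclusions

The compactness advantage of BCE is present in the population minimizers, independently of training dynamics. On class-symmetric data it is an angular gain in the span of the class means, by a factor between 1 and 4. On all data, the centered Bayes scores of the two losses agree up to a distortion below $(3+\sqrt5)/2$.

# Supplementary Material

We use throughout the identity
$$
s=u+P\psi,\qquad \psi_k=-\log(1-p_k)=\log\sum_ie^{u_i}-\log\sum_{i\ne k}e^{u_i}.\tag{6}
$$
To specify an example, we give the law of $u$, set $X=u$, and draw $Y$ from $\operatorname{softmax}(u)$. In these examples $(k,j)$ is a uniformly random ordered pair of distinct classes, which makes the distribution class-symmetric. The number $K$ is fixed and $M\to\infty$.

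## A. Proof of Theorem 3.1

**Reduction.** Centering $h$ and adjusting $b$ preserves the scores and lowers the penalty, so we may assume $\mathbb Eh=0$. For CE, replacing $W$ by $PW$ preserves the loss and lowers the penalty unless $W=PW$. We therefore restrict CE scores to $\mathbf 1^\perp$.

For $\zeta\in L^2(\mathbb R^K)$, let $N(\zeta)=\operatorname{tr}(\mathbb E\zeta\zeta^T)^{1/2}$. This is the nuclear norm of the operator $g\mapsto\mathbb E[\zeta g]$. For $d\ge K$, the factorization formula for the nuclear norm states that
$$
\min_{Wh=\zeta}\tfrac12\big(\|W\|_F^2+\mathbb E\|h\|^2\big)=N(\zeta).
$$
Hence (1) reduces to minimizing $R(z)+\lambda N(z-\mathbb Ez)$, where $R(z)=\mathbb E\,\ell_p(z)$ and $\ell_p(z)=\sum_kp_k\mathcal L_\mu(z,k)$.

On the relevant score space, $\ell_p$ is nonnegative, strictly convex, coercive, and Lipschitz uniformly in $p$. Its minimizer $z^*$ is (2). The reduced objective is thus continuous and strictly convex on $L^2$. It is coercive because $R\ge0$ and
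$$
N(z-\mathbb Ez)\ge\|z-\mathbb Ez\|_{L^2},\qquad R(z)\ge\ell_{\mathbb Ep}(\mathbb Ez)-{\rm const}\cdot\|z-\mathbb Ez\|_{L^2}.
$$
So it has a unique minimizer $z_\lambda$.

**Features.** Vary a minimizer along $(We^{tS},e^{-tS}h)$ with $S$ symmetric. Stationarity gives $W^TW=\mathbb Ehh^T$. Hence $h$ lies almost surely in the row space of $W$, and $C=(WW^T)^2$. Write the polar decomposition $W=C^{1/4}U$, where $U$ is isometric on that row space. Then $Uh=C^{-1/4}(z-\mathbb Ez)$.

**The limit.** Let $C_\lambda$ and $C^*$ be the covariances of $z_\lambda$ and $z^*$. Optimality gives
$$
0\le R(z_\lambda)-R(z^*)\le\lambda\big(\operatorname{tr}(C^*)^{1/2}-\operatorname{tr}C_\lambda^{1/2}\big).\tag{7}
$$
Every sequence $\lambda\to0$ therefore has a subsequence along which $C_\lambda\to C_0$ and $\ell_p(z_\lambda)\to\ell_p(z^*)$ almost surely. Then $z_\lambda\to z^*$ almost surely.

The covariances are bounded, so Chebyshev's inequality shows that the means are bounded. Thus $z_\lambda$ is bounded in $L^2$ and $\mathbb Ez_\lambda\to\mathbb Ez^*$. Fatou's lemma gives $C_0\succeq C^*$, and (7) then forces $C_0=C^*$. Almost sure convergence and convergence of the $L^2$ norms imply convergence in $L^2$.

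**Symmetry.** Replacing $z$ by $\mathbb E[z\mid p]$ increases neither $R$ nor the covariance, so $z_\lambda$ is a function of $p$. Under class symmetry, $\Pi^{-1}z_\lambda(\Pi p)$ is also optimal for each permutation matrix $\Pi$. By uniqueness, $z_\lambda$ is equivariant. Hence $\mathbb Ez\in\mathbb R\mathbf 1$ and $C$ commutes with all permutations, which gives (3). ∎

## B. Proofs of Theorems 3.2–3.4

The three lemmas used here are proved at the end of this section. We call the distinct entries of $p$ its *levels*. A function is *strictly concave on the levels* if its consecutive chord slopes strictly decrease.

**Proof of Theorem 3.2.** Both $u$ and $s$ are strictly increasing functions of $p$, so both angles are acute and both values of $c$ are positive. With two levels, $\hat u=\hat s$.

Suppose there are at least three levels. The logarithm is strictly concave, and the logit is strictly concave on the levels by Lemma B.2. As a function of $x=\log p_i$, the entry $\hat s_i-\hat u_i$ equals
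$$
\frac{x-\log(1-e^x)}{\|s\|}-\frac x{\|u\|}+{\rm const}.
$$
This function is strictly convex. It has at most two zeros, and its negative set is an interval. Lemma B.1 gives $c(s)>c(u)$ and $\theta(s)\le\theta(u)$.

For the other bounds, take $V_q$ from Lemma B.3. For $x\in\{u,s\}$,
$$
\tan^2\theta(x)=\frac{V_{e_k}(x)}{\kappa\langle x,e_k\rangle^2},\qquad
\frac{1-c(x)^2}{c(x)^2}=\frac{V_p(x)}{\kappa\langle x,p\rangle^2}.\tag{8}
$$
By that lemma, passing from $u$ to $s$ decreases neither numerator and multiplies each denominator by at most 4. Rearranging gives the two remaining inequalities. ∎

**Proof of Theorem 3.3.** For the class component, $g_k$ lies in $\mathbf 1^\perp$ and is fixed by every permutation fixing $k$. Hence $g_k=\bar c\,\hat v_k$, where $\bar c=\sqrt\kappa\,\mathbb E\langle\widehat{Pz},p\rangle$. It follows that
$$
\mathcal E_{\rm com}=\frac{1+\bar c^2}2,\qquad \mathcal E_{\rm dis}=\frac12+\frac{\bar c^2}{2(K-1)},\qquad \Omega=\frac{\bar c^2}{1-\bar c^2}.
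$$
For Bayes scores, $0<\bar c<1$. The function $\Phi(t)=2t/\sqrt{1+3t^2}$ is concave on $[0,1]$. Theorem 3.2 and Jensen's inequality give
$$
\bar c_{\rm ce}\le\bar c_{\rm bce}\le\mathbb E\,\Phi(c(u))\le\Phi(\bar c_{\rm ce}),
$$
where uniform posteriors contribute zero. This is (4), and the condition for strictness follows from Theorem 3.2. By Theorem 3.1 and bounded convergence, $\bar c$ tends to its Bayes value as $\lambda\to0$. This proves the claim for small $\lambda$.

The example $u=v_k$ has two levels and attains the lower bound. For the upper bound, take $u=Mv_k+v_j$. Then $1-p_k=O(e^{-M})$, and (6) gives
$$
s=(2M+O(1))v_k+v_j+O(e^{-M}).
$$
Thus $\langle s,p\rangle/\langle u,p\rangle\to2$. By (10) below, $V_p(u)$ and $V_p(s)$ both tend to $(K-2)/(K-1)>0$. The values of $c$ are the same for all samples, so (8) gives $\Omega_{\rm bce}/\Omega_{\rm ce}\to4$. ∎

**Proof of Theorem 3.4.** The objective (5) is strictly convex and coercive, modulo common shifts in the case of CE. Let $x$ be the CE minimizer with $\sum_ke^{x_k}=1$, and let $y$ be the BCE minimizer. Put $q=e^x$ and $q'=\sigma(y)$. Stationarity reads
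$$
\varepsilon u_\varepsilon=p-q,\qquad \varepsilon s_\varepsilon=p-q'.
$$
In particular, $\sum_kq'_k=1$. With $t=\varepsilon\bar x$ and $t'=\varepsilon\bar y$, we have $x_k=x(p_k)$ and $y_k=y(p_k)$, where the increasing functions $x(\cdot)$ and $y(\cdot)$ solve
$$
\varepsilon x(\xi)+e^{x(\xi)}=\xi+t,\qquad \varepsilon y(\xi)+\sigma(y(\xi))=\xi+t'.\tag{9}
$$
Both are strictly concave on the levels, the second by Lemma B.2. With two levels the directions coincide. Otherwise it remains to verify the sign condition of Lemma B.1.

*Step 1: $t'>t$ and $\|s_\varepsilon\|\ge\|u_\varepsilon\|$.* The function $G(a)=\varepsilon\log a+a$ is increasing, and (9) gives
$$
G(q_k)-G(q'_k)=-\varepsilon\log(1-q'_k)-(t'-t).
$$
Since $\sum_k(q_k-q_k')=0$, the right side is nonpositive for some $k$. Hence $t'>t$. The right side also increases with $p_k$. So $s_\varepsilon-u_\varepsilon=(q-q')/\varepsilon$ sums to zero and changes sign once, from negative to positive. Therefore $\langle s_\varepsilon-u_\varepsilon,u_\varepsilon\rangle\ge0$, and $\nu:=\|s_\varepsilon\|/\|u_\varepsilon\|\ge1$.

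*Step 2: the ratio of slopes.* From $t'>t$, $\sigma(y)<e^y$ and (9), we get $x(\xi)<y(\xi)$ for all $\xi$. Write $a=e^{x(\xi)}$, $\sigma=\sigma(y(\xi))$ and $w=\sigma(1-\sigma)$. Then
$$
r:=\frac{dy/d\xi}{dx/d\xi}=\frac{\varepsilon+a}{\varepsilon+w},\qquad
\frac{d\log r}{d\xi}=\frac{a-r^2w(1-2\sigma)}{(\varepsilon+a)^2}.
$$
We claim that this derivative is positive wherever $r\ge1$. This is clear if $\sigma\ge1/2$. If $\sigma<1/2$, then $r\ge1$ implies $r\le a/w$. Using $a<e^y=\sigma/(1-\sigma)$, we obtain
$$
r^2w(1-2\sigma)\le\frac{a^2(1-2\sigma)}w<a\,\frac{1-2\sigma}{(1-\sigma)^2}<a .
$$

Consequently $r-\nu$ has at most one zero, at which it passes from negative to positive. So $y(\xi)-\nu x(\xi)$ first strictly decreases and then strictly increases, with either part possibly absent. The entries of $\hat s_\varepsilon-\hat u_\varepsilon$ are an increasing affine function of its values at the levels. They cannot all vanish, and the negative ones occupy consecutive levels. Lemma B.1 applies. ∎

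**Lemma B.1.** *Let $p$ have at least three levels. Let $u,s\in\mathbf 1^\perp$ be entrywise functions of $p$ that are strictly increasing and strictly concave on the levels. Suppose that $\delta=\hat s-\hat u$ is nonzero, and that the levels on which it is negative are consecutive. Then $\langle\delta,p\rangle>0$, and $\delta\ge0$ at the top level.*

*Proof.* Put $w=\hat s+\hat u$. Then $\delta$ is orthogonal to both $\mathbf 1$ and $w$. The vector $w$ is strictly increasing and strictly concave on the levels. Hence $p_i=F(w_i)$ for a convex, piecewise linear function $F$ with a kink at every interior level.

The negative set of $\delta$ is nonempty and proper, because $\delta\ne0$ sums to zero. Suppose it contained the top or bottom level. Then we could choose $w_0$ so that all products $\delta_i(w_i-w_0)$ have the same weak sign and are not all zero. This contradicts orthogonality. So the negative set consists of interior levels.

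Choose $w_-<w_+$ that strictly separate this set from the levels below and above it. Let $L$ be the affine function equal to $F$ at $w_\pm$. Then $F<L$ on $(w_-,w_+)$, and $F\ge L$ elsewhere. Therefore
$$
\langle\delta,p\rangle=\sum_i\delta_i\big(F(w_i)-L(w_i)\big)>0 .\qquad∎
$$

**Lemma B.2.** *If $\sum_k\sigma(y_k)=1$, the chord slopes of $\sigma$ between consecutive distinct entries of $y$ strictly increase.*

*Proof.* Let $a<b$ be consecutive entries. From $\sigma(a)+\sigma(b)\le1$ we get $b\le-a$, and so $a<0$. The derivative $\sigma'$ is even and strictly decreases with the absolute value of its argument. Thus $\sigma'\ge\sigma'(a)$ on $[a,b]$, while $\sigma'<\sigma'(a)$ to the left of $a$. ∎

**Lemma B.3.** *Let $u,s$ be the centered Bayes scores. Let $q$ be a probability vector with $(q_i-q_j)(p_i-p_j)\ge0$ for all $i,j$. Put $V_q(x)=\|x\|^2-\kappa\langle x,q\rangle^2$. Then*
$$
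\langle u,q\rangle\le\langle s,q\rangle\le2\langle u,q\rangle,\qquad V_q(s)\ge V_q(u).
$$

*Proof.* If $p_i\ge p_j$, then
$$
p_i(1-p_i)-p_j(1-p_j)=(p_i-p_j)(1-p_i-p_j)\ge0 .
$$
This gives $0\le\psi_i-\psi_j\le u_i-u_j$, and so $u_i-u_j\le s_i-s_j\le2(u_i-u_j)$. For $x\in\mathbf 1^\perp$ we have $\langle x,q\rangle=\frac1K\sum_{i<j}(x_i-x_j)(q_i-q_j)$. The first claim follows term by term.

For the second, write $V_q(x)=\sum_kq_k(\|x\|^2-\kappa x_k^2)+\kappa\operatorname{Var}_{k\sim q}(x_k)$. The quantity $\|x\|^2-\kappa x_k^2$ is $\frac1{K-1}$ times the sum of $(x_i-x_j)^2$ over the pairs avoiding $k$. Hence
$$
V_q(x)=\sum_{i<j}\Big(\frac{1-q_i-q_j}{K-1}+\kappa q_iq_j\Big)(x_i-x_j)^2.\tag{10}
$$
All coefficients are nonnegative, and $|s_i-s_j|\ge|u_i-u_j|$. ∎

## C. Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** All matrices act on $\mathbf 1^\perp$. For $k\ne j$, let
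$$
A_{kj}=I+v_k(e_k-e_j)^T .
$$
This matrix doubles the lead of class $k$ over class $j$. It preserves the plane spanned by $v_k$ and $v_j$, and is the identity on the orthogonal complement. On the plane, its determinant is 2 and its squared Frobenius norm is $6-2/K$. Its squared singular values there are thus $\Lambda_K>4$ and $4/\Lambda_K<1$. So $\|A_{kj}\|^2=\Lambda_K$ and $\|A_{kj}^{-1}\|^2=\Lambda_K/4>1$.

*Upper bound.* By (6), $\partial_k\psi_k=p_k$, and $\partial_j\psi_k=-p_kp_j/(1-p_k)$ for $j\ne k$. Hence
$$
DT=\sum_{k\ne j}\frac{p_kp_j}{1-p_k}\,A_{kj}.\tag{11}
$$
The weights are positive and sum to one, so $\|DT\|^2\le\Lambda_K$.

*Lower bound.* Given $s$, there is a unique $t$ with $\sum_k\sigma(s_k+t)=1$, and it is smooth in $s$. Thus $T$ has the smooth inverse $u=P\log\sigma(s+t\mathbf 1)$. Put $Z=\sum_jp_j(1-p_j)=\sum_{k<j}2p_kp_j$. Differentiation gives
$$
d\log p_k=(1-p_k)(ds_k+dt),\qquad ds_k+dt=\frac1Z\sum_jp_j(1-p_j)(ds_k-ds_j).
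$$
Since $P$ removes the common term $dt$, we get $du=ds-\sum_kp_k(ds_k+dt)v_k$. Grouping the terms by unordered pairs yields
$$
D(T^{-1})=\sum_{k<j}\frac{2p_kp_j}Z\,B_{kj}(1-p_j,\,1-p_k),\qquad
B_{kj}(a,b)=I-\tfrac12(av_k-bv_j)(e_k-e_j)^T .
$$
These weights also sum to one. The matrix $B_{kj}(a,b)$ is affine in $(a,b)\in[0,1]^2$, so its norm is largest at a corner. The four corners are
$$
I,\qquad A_{kj}^{-1},\qquad A_{jk}^{-1},\qquad I-\tfrac12(e_k-e_j)(e_k-e_j)^T,
$$
and the last is an orthogonal projection. Hence $\|D(T^{-1})\|^2\le\Lambda_K/4$. Integrating the two derivative bounds along segments proves both inequalities.

*Optimality.* At $u=M(2v_k+v_j)$, the weight of $A_{kj}$ in (11) tends to one. Both singular values are therefore approached. ∎

**Proof of Corollary 3.6.** By symmetry, $\mathbb E[Pz\mid Y=k]=mv_k$ with $m=\kappa\,\mathbb E\langle Pz,p\rangle>0$. The threshold coordinate has mean zero in every class. By (3), $\Sigma_B=\alpha^{-1/2}m^2P/K$, and so
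$$
\mathcal{NC}_1=S/m^2,\qquad S=\mathbb E\|Pz-mv_Y\|^2 .
$$
The number $S$ is half the mean squared distance between the centered scores of two independent samples of the same class. Theorem 3.5 gives $S_{\rm bce}/S_{\rm ce}\in[4/\Lambda_K,\Lambda_K]$, and Lemma B.3 gives $m_{\rm bce}/m_{\rm ce}\in[1,2]$. The two bounds follow.

*The infimum.* Let $\xi=av_k+bv_j$ be a unit vector with $\|A_{kj}\xi\|^2=4/\Lambda_K$, with the same $a,b$ for all pairs. Since $A_{kj}v_k=2v_k$, we have $b\ne0$, and we choose $b>0$. Let $J$ be an independent Bernoulli variable with mean $1/M$, and take $u=M^2v_k+JM\xi$. By (6),
$$
s=2M^2v_k+JM\,A_{kj}\xi+O(1).
$$
The label is $k$ except with exponentially small probability. Hence $S_{\rm ce}\sim M$, $S_{\rm bce}\sim4M/\Lambda_K$ and $m_{\rm bce}/m_{\rm ce}\to2$. The ratio tends to $1/\Lambda_K$.

*The supremum.* With probability $M^{-3}$ take $u=M^3v_k$, for which $s=2u+O(1)$. Otherwise take $u=M(v_k+v_j)$, for which $s=u+O(1)$. Both values of $m$ are asymptotic to $\kappa(1-2/K)M$. Meanwhile $S_{\rm ce}\sim M^3/\kappa$ and $S_{\rm bce}\sim4M^3/\kappa$. The ratio tends to 4. ∎

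## D. Proofs of Proposition 3.7 and Theorem 3.8

**Proof of Proposition 3.7.** (1) We use the familiar cutoff at posterior $1/2$, which is $t=0$. With $p_*=\max_kp_k$,
$$
\mathcal A^{\rm bce}_{\rm Uni}\ge\mathbb E\big[p_*1_{\{p_*>1/2\}}\big]\ge\mathbb E[2p_*-1]=2\mathcal A-1 .
$$

(2) Let $M$ be an integer, let $i$ be uniform on $\{1,\dots,M\}$, and take $u=Mv_k+4iM(v_k+v_j)$. Then $\mathcal A\to1$. A threshold can succeed on a sample only if it lies in $[u_j,u_k)$. These intervals have length $M$. Increasing $i$ by one moves them by $4M(1-2/K)>M$, so they are disjoint. Hence $\mathcal A^{\rm ce}_{\rm Uni}\le1/M$.

(3) Let $i$ be uniform on $\{1,2\}$ and take $u=iMv_k$. The CE features have direction $\hat v_k$, and $\Pr(Y=k)\to1$. So $\mathcal E^{\rm ce}_{\rm com}\to1$. For BCE,
$$
Pz=2iMv_k+O(1),\qquad \bar z=-iM(1-2/K)+O(1).
$$
Thus $\alpha/M^2$ and $\beta/M^2$ have positive limits. By (3), $h/\sqrt M\to\big(a\,i\,v_k,\ b(\tfrac32-i)\big)$ for constants $a,b>0$. The two values of $i$ give different directions, so $\|g_k\|$ has a limit below one. ∎

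**Proof of Theorem 3.8.** We use two standard facts about a standard Gaussian vector $\eta\in\mathbb R^K$. An $L$-Lipschitz function of $\eta$ has variance at most $L^2$, and $\mathbb E\max_j\eta_j\sim\sqrt{2\log K}$.

By symmetry we may condition on $Y=1$. Then $X=\sqrt\gamma e_1+\eta$, $p=\operatorname{softmax}(\sqrt\gamma X)$ and $u=\gamma v_1+\sqrt\gamma P\eta$. Put $\rho=2-\sqrt\tau$. We write $o_2(\gamma)$ for a term whose $L^2$ norm is $o(\gamma)$. Note that $\gamma\to\infty$.

*The scores.* Let $Q=\log\sum_{j\ne1}e^{\sqrt\gamma\eta_j}$ and $a=\sqrt{2\log K}$. For large $K$ we have $a\le\sqrt\gamma$. Comparison with the maximum, monotonicity of $\ell^r$ norms and Jensen's inequality give
$$
(1-o(1))a\sqrt\gamma\le\mathbb EQ\le\frac{\sqrt\gamma}a\,\mathbb E\log\sum_{j\ne1}e^{a\eta_j}\le a\sqrt\gamma .
$$
Also $\operatorname{Var}Q\le\gamma$. Therefore
$$
\log\frac{p_1}{1-p_1}=\gamma+\sqrt\gamma\eta_1-Q=(\rho-1)\gamma+o_2(\gamma).
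$$
Since $\rho>1$, it follows that $\psi_1=(\rho-1)\gamma+o_2(\gamma)$ and $-\log p_1=o_2(\gamma)$. Moreover, $\sum_{j\ne1}\psi_j\le-\log p_1$, because $\prod_{j\ne1}(1-p_j)\ge p_1$. By (6),
$$
s=\rho\gamma v_1+\sqrt\gamma P\eta+o_2(\gamma),\qquad \mathbb E\|s\|^2\sim\gamma(\rho^2\gamma+K).\tag{12}
$$

*The feature norm.* As $\gamma=O(K)$, we have $\alpha=\mathbb E\|s\|^2/(K-1)\asymp\gamma$. Theorem 3.5 gives $\operatorname{Var}\|s\|\le\Lambda_K\gamma$, so $(\mathbb E\|s\|)^2\sim\mathbb E\|s\|^2$. Each BCE score is $2\sqrt\gamma$-Lipschitz in $\eta$, and the law of $\bar z$ is the same in all classes. Hence $\beta=K\operatorname{Var}\bar z\le4K\gamma$.

Put $h_0=\alpha^{-1/4}\mathbb E\|s\|\asymp\gamma^{1/4}K^{1/2}$. The threshold coordinate has $L^2$ norm $\beta^{1/4}=O(K^{-1/4})h_0$. Together with the variance bound for $\|s\|$, this shows that $\Delta=\big|\|h\|/h_0-1\big|$ has $L^2$ norm $O(K^{-1/4})$.

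*Normalization.* Let $f$ be the coordinate of $h$ along a fixed unit vector. Since $|f|\le\|h\|$,
$$
\Big|\frac f{\|h\|}-\frac f{h_0}\Big|=\frac{|f|}{\|h\|}\Delta\le\Big(\frac{|f|}{h_0}+\Delta\Big)\Delta .
$$
By symmetry, $g_1$ has only two possibly nonzero coordinates: the one along $\hat v_1$ and the threshold coordinate. For these, $f/h_0$ has $L^2$ norm $O(\sqrt{\gamma/K})$ and $O(K^{-1/4})$, respectively. By Cauchy–Schwarz, the right side has expectation $o(\sqrt{\gamma/K})$ in both cases. The threshold coordinate of $h$ has mean zero, so (12) yields
$$
\|g_1\|^2\sim\frac{\rho^2\gamma}{\rho^2\gamma+K}.
$$
This quantity stays bounded away from one, and hence $\Omega_{\rm bce}\sim\rho^2\gamma/K$. For CE, the same computation applies with $\rho=1$ and no threshold coordinate. ∎
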